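# An Annealed Self-Organizing Neural Network Solves Large N-Queens Problems in O(N log N) Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-organizing neural networks (SONN) attack assignment problems by alternating Hebbian updates with softmax renormalization. The existing theory covers the renormalization alone and does not say whether the network finds a solution. We analyze the complete dynamics, for an explicit choice of partial costs, learning rates and annealing schedule, as the problem size $N$ grows. The problems have $O(N)$ exclusion constraints. Any two constraints share at most one variable, and each variable occurs in boundedly many.

If the problem has a fractional solution with entries $O(1/N)$, then with high probability the network assigns all but an arbitrarily small fraction of the items in $O(N)$ steps. Its cost per item is at most that of the best such fractional solution, up to an arbitrarily small error. The guarantee fails when the winner has no neighborhood. If in addition the problem is square, all assignments are allowed and the side constraints have uniform slack, the network reaches an exact solution in $O(N\log N)$ steps. This case includes $N$-queens. The same analysis shows that the min-conflicts heuristic solves $N$-queens in $O(N)$ moves with high probability, provided its greedy initialization draws a large enough multiple of $N$ columns with replacement.

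## 1 Introduction

The basic question about a neural optimizer is whether it still finds good solutions, and finds them quickly, when the problem becomes large. The usual test has been $N$-queens (see Mańdziuk, 2002). The success of one network on this problem (Adorf and Johnston, 1990) led to the min-conflicts heuristic (Minton et al., 1992). The same problem was used to demonstrate the search abilities of the self-organizing neural network (SONN) with softmax renormalization (Smith, 1995; Kwok and Smith, 2004, 2005). The evidence that these methods scale is experimental.

The theory of SONN has so far concerned the softmax map iterated without input. Tiňo (2007a, 2007b) located its equilibria and determined their stability. He showed that stable states near the vertices of the simplex appear at the first bifurcation temperature $T_E(N,1)$. Tiňo (2007b) closes with two open problems: to analyze the Hebbian and renormalization steps together, and to explain what the neighborhood of the winner contributes to the search.

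Combinatorics provides solutions by other means. Random greedy packing succeeds for nearly regular constraint systems with small overlaps (Spencer, 1995). For irregular systems one can first solve a linear program and then round it (Kahn, 1996). Glock et al. (2022) obtain exact solutions from suitable weightings of the board. The randomized $N$-queens algorithms of Luria and Simkin (2022) and Simkin (2023) are steered by toroidal constraints and by a prescribed density, respectively. Luria and Simkin point out that unsteered placement is hard to analyze, because the diagonals have unequal lengths. We know of no earlier proof that a neural network, or a generic local search, solves $N$-queens in polynomial time.

We give such a proof, and address both of Tiňo's questions in the annealed regime. The general SONN scheme leaves the partial costs, learning rates and schedule open. We fix them in section 2, and our choices differ from those used in the experiments. We consider problems with $O(N)$ constraints, in which two constraints share at most one variable and each variable occurs in boundedly many. The following hold with probability tending to one as $N\to\infty$.

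- If there is a fractional solution with entries $O(1/N)$, the network assigns all but $2\delta N$ items within $(1+1/\delta)N$ steps. Its cost exceeds that of the best such fractional solution by at most an arbitrarily small multiple of $N$ (theorem 5.2). The network is never told a fractional solution.
- Without neighborhoods, the same network leaves a fixed fraction of the items unassigned forever on some of these problems (theorem 5.3).
- If moreover the problem is square, has no forbidden assignments and has uniform slack in its side constraints, an exact solution is reached in $O(N\log N)$ steps (theorem 6.2). $N$-queens is of this kind.
- Under the same conditions, min-conflicts with uniform tie-breaking succeeds in $O(N)$ moves, if its initialization draws sufficiently many columns with replacement (theorem 6.3).

Two observations drive the proofs. Just below $T_E(N,1)$ there is a learning rate that erases an assignment but does not write one, so that the neighbors of the winner act as erasers. When erasing is kept proportional to writing, the mean field dynamics is a gradient flow of the dual of an entropy maximization problem. Any fractional solution bounds this dual from below, which prevents the search from jamming.

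Related convex functions occur in loss networks (Kelly, 1986) and in logit dynamics (Hofbauer and Sandholm, 2007). Entropy maximization for queens is due to Simkin (2023). Our concentration argument is a form of the differential equation method (Wormald, 1995). The absorbers of section 6 were introduced by Luria and Simkin (2022).

Section 2 defines the problems and the network, and section 3 treats a single unit. The mean field flow is studied in section 4 and compared with the network in section 5. Section 6 obtains exact solutions. Sections 7 and 8 contain a discussion and a summary.

## 2 Assignment problems and the network

### 2.1 Notation and assumptions

Fix an integer $K\ge2$. There are $M$ units $i$ and $N$ items $j$. Some of the *cells* $a=(i,j)$ are allowed, and each allowed cell has a cost $c_a\in[0,1]$. The allowed cells with a given $i$ form a *row*, and those with a given $j$ form a *column*. Side constraints are further sets of allowed cells, called *resources*. Rows, columns and resources are all called *lines*. We always assume:

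**(P)** Two distinct lines share at most one cell, each cell lies on at most $K$ lines, and there are at most $KN$ lines.

In particular $M\le KN$, and a row or resource has at most $N$ cells.

A *placement* $Q$ is a set of allowed cells with at most one on each line. Its cost is $c(Q)=\sum_{a\in Q}c_a$, and it is a *solution* if $|Q|=N$. A line is *vacant* if it misses $Q$. An allowed cell is *legal* if all its lines are vacant.

For a function $\gamma$ on the allowed cells write $\gamma(\ell)=\sum_{a\in\ell}\gamma_a$ and $c(\gamma)=\sum_a c_a\gamma_a$. We call $\gamma$ a *fractional solution* if

$$0\le\gamma_a\le K/N,\qquad \gamma(j)=1\ \text{ for all columns } j,\qquad \gamma(\ell)\le1\ \text{ for all lines }\ell .$$

The problem is *feasible* if such a $\gamma$ exists, and we then let $\mathrm{LP}$ be the minimum of $c(\gamma)$. It is *strictly feasible* if $M=N$, all cells are allowed, and some fractional solution has $\gamma(\ell)\le1-1/K$ on every resource.

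**Lemma 2.1** *For $N\ge3$, the $N$-queens problem, whose resources are the diagonals, is strictly feasible with $K=40$.*

Proof: Condition (P) is clear. Put $f_i=\cos(2\pi(i-\frac12)/N)$ and $\gamma_{(i,j)}=(1-f_if_j/10)/N$. Rows and columns have weight 1. The diagonal $j-i=u$ is part of the wrapped diagonal $j-i\equiv u \pmod N$, whose weight is $1-\frac1{20}\cos(2\pi u/N)$. This is at most $39/40$ when $|u|\le N/6$. When $|u|>N/6$, the diagonal has weight at most $\frac56\cdot\frac{11}{10}<\frac{39}{40}$. The other direction follows from $f_{N+1-i}=f_i$. *Q.E.D.*

A weighting with the same purpose appears in (Glock et al., 2022).

### 2.2 The SONN algorithm

Unit $i$ carries a probability vector $\mathbf w_i\in\mathbb R^N$. Initially all weights are at most $1/4$, and are otherwise arbitrary. Given a threshold $\vartheta$, the unit *holds* the cell $(i,j)$ if $w_{i,j}\ge\vartheta$ and $w_{i,j}$ is its strictly largest weight. Let $Q_t$ be the set of cells held after $t$ steps. One step consists of the following.

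1. Draw a column $j$ uniformly at random.
2. Give each cell $(i,j)$ a *penalty*. It is 0 if the cell is allowed and shares no line with another held cell. It is 1 if the cell is allowed and the only other held cell sharing a line with it lies in row $i$. It is 2 otherwise.
3. Draw independent standard exponential variables $\xi_i$. The partial cost $V(i,j)$ ranks the units by penalty first. Units of penalty 0 are then ranked by $c_{(i,j)}+\sigma\ln\xi_i$, and the others by $\xi_i$. The lowest unit is the *winner*, and the next $L$ are its *neighbors*.
4. Unless the winner has penalty 2, update $w_{i,j}\leftarrow w_{i,j}+\eta(1-w_{i,j})$, with $\eta=1$ for the winner and $\eta=\eta_1$ for the neighbors.
5. Replace every $\mathbf w_i$ by $\mathbf F(\mathbf w_i)$, where $F_j(\mathbf v)=e^{\beta v_j}/\sum_k e^{\beta v_k}$ and $\beta=1/T$.

### 2.3 The annealing schedule

Fix $\sigma\in(0,1]$ and $\delta\in(0,1/4]$. Put $A=1-\delta$, $\tau_0=1/(2K^2)$, $\tau_1=\tau_0+1/\delta$ and $t_1=\lfloor\tau_1N\rfloor$. Define functions $\alpha,\nu$ of the rescaled time $\tau=t/N$ by

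$$\dot\alpha=\nu(1-\alpha)-\alpha,\quad \alpha(0)=1,\qquad \nu=0\ \ (\tau<\tau_0),\qquad \nu=\alpha/A\ \ (\tau\ge\tau_0).\tag{1}$$

They will be the fraction of vacant columns and the erasure rate. For $\tau\ge\tau_0$ we have $\dot\alpha=-\nu(\alpha-\delta)$, and $1-\delta/\alpha$ decays exponentially at rate $\delta/A$. Since $\alpha(\tau_0)\ge7/8$, it follows that

$$\delta<\alpha(\tau_1)<1.6\,\delta,\qquad \exp\Big(-\int_{\tau_0}^{\tau_1}\nu\Big)=\frac{\alpha(\tau_1)-\delta}{\alpha(\tau_0)-\delta}\le\delta .\tag{2}$$

The first $t_1$ steps form the *warm phase*, in which

$$\beta=\ln N+\ln\ln N+2,\qquad \vartheta=1-\frac1\beta,\qquad \eta_1=1-\frac{\ln\beta}{2\beta}.$$

We take $L=0$ for $\tau<\tau_0$. Afterwards, $L$ is an unbiased random rounding, fresh in each step, of

$$\bar L(\tau)=\frac MN\cdot\frac{\nu}{1-\alpha}.$$

The neighborhood is thus bounded independently of $N$, and it shrinks over time, as in a Kohonen map.

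After the warm phase, step 5 is applied once more. The *cold phase* then runs indefinitely with $\beta=3\ln N$, $\vartheta=2/5$ and $L=0$.

Throughout, $N$ is sufficiently large. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $K,\sigma,\delta$, but not on the problem.

## 3 Dynamics of a single unit

If at most $N$ numbers $v_k\in[0,m]$ have sum at most $s$, convexity gives

$$\sum_k e^{\beta v_k}\le N+\frac sm\,e^{\beta m}.\tag{3}$$

Call a unit *flat* if all its weights are at most $1/4$. In the warm phase, call it *idle* if they are all at most $1-\beta^{-2/3}$. An idle unit holds nothing.

**Lemma 3.1** *In the warm phase, steps 4 and 5 act as follows.*

1. *A unit holding column $j$ keeps it, if it is updated at $j$ or not updated.*
2. *An idle unit updated at $j$ with $\eta=1$ comes to hold $j$.*
3. *An idle unit that is not updated becomes flat.*
4. *A unit with $w_j\le1/4$ that is updated at $j$ with $\eta=\eta_1$ becomes idle.*
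5. *A unit holding $k\ne j$ that is updated at $j$ with $\eta=1$ becomes idle.*

Proof: Let $\mathbf v$ be the weights after step 4. Note that $Ne^{-\beta}=(e^{-2}+o(1))/\beta$.

1. By (3) with $s=m=1/\beta$, we have $1-F_j\le(N+e)e^{1-\beta}\le1/\beta$.
2. By (3) with $s=1$ and $m=1-\beta^{-2/3}$, we have $1-F_j\le Ne^{-\beta}+2\exp(-\beta^{1/3})\le1/\beta$.
3. Each $F_k$ is at most $\exp(\beta-\beta^{1/3})/N=o(1)$.
4. Here $\beta^{-1/2}\le e^{\beta(v_j-1)}\le\beta^{-3/8}$. For $k\ne j$ we get $(1-F_k)/F_k\ge\beta^{-1/2}$. Also $(1-F_j)/F_j\ge(N-1)e^{-\beta}\beta^{3/8}=\Omega(\beta^{-5/8})$. Both bounds are of larger order than $\beta^{-2/3}$.
5. Two coordinates of $\mathbf v$ lie in $[1-1/\beta,1]$, so no coordinate of $\mathbf F$ exceeds $e/(1+e)$. *Q.E.D.*

Call the update of a neighbor with $w_{i,j}>1/4$ a *misfire*. Until the first misfire, every unit is idle or holds a cell, and $Q_t$ is a placement that evolves by a discrete rule. A winner of penalty 0 acquires or keeps its cell, and every other updated unit releases whatever it holds. We call the process defined by this rule the *warm process*. It has two properties, where $\omega_a=e^{-c_a/\sigma}$.

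- If the drawn column is vacant and has more than $L$ legal cells, one of them is inserted, with probability proportional to $\omega_a$. Nothing is removed, since all neighbors have vacant rows.
- If the drawn column is occupied, $L$ rows are emptied. They are chosen uniformly among the rows other than the winner's.

**Lemma 3.2** *In the cold phase, a unit that is not updated stays flat if it is flat, and keeps its cell if it holds one. A unit updated at $j$ with $\eta=1$ comes to hold $j$.*

Proof: For a flat unit, $F_k\le N^{3/4}/N$. If the unit holds $j$, its third largest weight is at most $3/10$. By (3),

$$\sum_{k\ne j}e^{\beta w_k}\le e^{\beta w_j}+N+2N^{9/10},$$

while $e^{\beta w_j}\ge N^{6/5}$. After an update with $\eta=1$, we have $v_j=1$, all other coordinates are below 1, and $\sum_{k\ne j}e^{\beta v_k}\le N+e^\beta$. In both cases $F_j\ge\frac12-o(1)$. Since softmax preserves order, $F_j$ is the strict maximum. *Q.E.D.*

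The extra renormalization between the phases makes all idle units flat. In the absence of earlier misfires, the cold phase therefore obeys the following rule. Drawing an occupied column changes nothing. A vacant column receives a legal cell if it has one. Otherwise it receives a uniformly chosen cell of penalty 1, if there is one, and the cell previously held in that row is removed.

## 4 The mean field flow

Alongside the warm process we treat the *redrawing process*, which is needed for min-conflicts. It starts from the empty placement. Each step draws a uniform column, removes its cell if it has one, and inserts a uniformly chosen legal cell of that column if there is one. We consider it only for strictly feasible problems with zero costs, and we set

$$\sigma=A=\alpha=\nu=1,\qquad\tau_0=0,\qquad\tau_1=\ln(1/\delta),\qquad t_1=\lfloor\tau_1N\rfloor .$$

For both processes, $\alpha=A\nu$ on $[\tau_0,\tau_1]$ and $\int_{\tau_0}^{\tau_1}\nu\ge\ln(1/\delta)\ge1$.

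Let $\mathcal L$ be the set of rows and resources. For $x=(x_\ell)_{\ell\in\mathcal L}$ and a cell $a$ of column $j$, put

$$p_a(x)=\omega_a\prod_{\ell\in\mathcal L,\ \ell\ni a}x_\ell,\qquad z_j(x)=\frac1N\sum_{a\in j}p_a(x),\qquad g_a=\frac{p_a}{Nz_j}.$$

We think of $x_\ell$ as the probability that $\ell$ is vacant. The mean field flow is

$$\dot x_\ell=\nu(1-x_\ell)-h_\ell x_\ell,\qquad h_\ell=\frac{\alpha\,g(\ell)}{x_\ell},\qquad x_\ell(0)=1.\tag{4}$$

The flow would break down if some $z_j$ reached zero, that is, if a column ran out of legal cells. We show that this cannot happen.

**Theorem 4.1** *For a feasible problem, the flow exists on $[0,\tau_1]$, with $x_\ell=\Omega(1)$ and $z_j=\Omega(1)$. For a strictly feasible problem there are $H,\kappa>0$, depending on $K$ and $\sigma$ but not on $\delta$, such that every resource satisfies $h_\ell\le H\nu$ and $x_\ell\ge\kappa$ on $[\tau_0,\tau_1]$.*

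Proof: We work on the maximal interval on which all $x_\ell$ are positive. There $x_\ell\le1$ and $h_\ell\le1/\min_jz_j$. For the first assertion it therefore suffices to bound the $z_j$ from below. Write $\omega_0=e^{-1/\sigma}$, $y_\ell=-\ln x_\ell\ge0$, and $y(a)=\sum_{\ell\in\mathcal L,\,\ell\ni a}y_\ell$.

For $\tau\le\tau_0$ we have $\sum_\ell(1-x_\ell)\le KN\tau\le N/(2K)$. By feasibility, a column has at least $N/K$ cells, and no two of them share a line of $\mathcal L$. Hence $z_j\ge\omega_0/(2K)$, and so $y_\ell\le1/(K\omega_0)$.

For $\tau\ge\tau_0$ consider

$$\Psi(x)=\frac1N\sum_{\ell\in\mathcal L}(x_\ell-\ln x_\ell)+\frac AN\sum_j\ln z_j(x).$$

Since $\alpha=A\nu$,

$$Nx_\ell\frac{\partial\Psi}{\partial x_\ell}=x_\ell-1+Ag(\ell)=-\frac{\dot x_\ell}{\nu}.$$

So $\Psi$ is non-increasing. The bounds at $\tau_0$ give $\Psi\le\Psi_0:=K+1/\omega_0+\ln K$.

For any probability vector $\mu$ on column $j$, Jensen's inequality gives

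$$\ln z_j\ \ge\ -\sum_{a\in j}\mu_a\Big[\frac{c_a}\sigma+y(a)+\ln(N\mu_a)\Big],\tag{5}$$

with equality for $\mu=g$. Take $\mu$ from a fractional solution $\gamma$, and put $B=1/\sigma+\ln K$. Summing over $j$ yields

$$\frac1N\sum_{\ell\in\mathcal L}\big(1-A\gamma(\ell)\big)\,y_\ell\le\Psi_0+B.\tag{6}$$

For the warm process, $1-A\gamma(\ell)\ge\delta$. Then (5), the bound $\gamma_a\le K/N$ and (P) give, for every column,

$$\ln z_j\ge-B-\frac KN\sum_\ell y_\ell\ge-B-\frac{K(\Psi_0+B)}\delta .$$

This proves the first assertion for the warm process.

Now let the problem be strictly feasible. Put

$$R=\frac1N\sum_{\text{resources }\ell}y_\ell,\qquad Y=\frac1N\sum_{\text{rows }i}y_i,\qquad\bar x=\frac1N\sum_{\text{rows }i}x_i .$$

By (6), $R\le K(\Psi_0+B)$. Apply (5) with $\mu_{(i,j)}=x_i/(N\bar x)$ and average over $j$. A resource meets each row at most once, so

$$\frac1N\sum_j\ln z_j\ge\ln\bar x-\frac1\sigma-R .$$

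The right side is negative and $A\le1$, whence $\Psi_0\ge Y+\ln\bar x-1/\sigma$. Now (5) with uniform $\mu$ gives, for every column,

$$\ln z_j\ge-\frac1\sigma-Y-R\ge\ln\bar x-\ln H,\qquad \ln H:=\frac2\sigma+\Psi_0+K(\Psi_0+B).$$

Since $\dot{\bar x}=\nu(1-\bar x)-\alpha\ge-\nu\bar x$, this proves the first assertion for the redrawing process too.

For a resource $\ell$ we obtain

$$h_\ell\le\alpha\sum_{(i,j)\in\ell}\frac{x_i}{Nz_j}\le H\nu .$$

Thus $\dot x_\ell\ge\nu\big(1-(1+H)x_\ell\big)$, and we may take $\kappa=\min\{e^{-1/(K\omega_0)},1/(1+H)\}$. *Q.E.D.*

The mean field cost per column is defined by $\dot{\mathcal C}=\alpha\,c(g)/N-\nu\,\mathcal C$ and $\mathcal C(0)=0$.

**Lemma 4.2** *For the warm process on a feasible problem, $\mathcal C(\tau_1)\le\mathrm{LP}/N+2K\sigma+\delta$.*

Proof: Let $\gamma$ attain $\mathrm{LP}$. Compare (5) for $\mu=g$ and $\mu=\gamma$. Using $\sum_{a\in j}g_a\ln(Ng_a)\ge\ln(N/M)\ge-\ln K$, we get

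$$c(g)\le\mathrm{LP}+2\sigma N\ln K+\sigma\sum_\ell\big(\gamma(\ell)-g(\ell)\big)y_\ell .$$

For $\tau\ge\tau_0$, (4) gives $A(\gamma(\ell)-g(\ell))\le x_\ell+\dot x_\ell/\nu$. The quantity $G=\frac1N\sum_\ell x_\ell(1+y_\ell)$ lies in $[0,K]$ and has derivative $\frac1N\sum_\ell\dot x_\ell y_\ell$. Therefore

$$\frac{d}{d\tau}(\mathcal C-\sigma G)\le\nu\Big[\frac{\mathrm{LP}}N+2\sigma\ln K-(\mathcal C-\sigma G)\Big].$$

The claim follows from $\mathcal C(\tau_0)\le1$, (2) and $2\ln K\le K$. *Q.E.D.*

## 5 Adaptation in the warm phase

Let $X_\ell(t)$ be the indicator that $\ell$ is vacant after $t$ steps. For the warm process we track all lines. For a column $j$ we set $x_j=\alpha$ and $h_j=1$, so that by (1) it obeys the differential equation in (4), and we write $\chi_j=X_j$. For the redrawing process we track only $\mathcal L$ and write $\chi_j=1$.

A *test polynomial* has the form $f(X)=\sum_S\lambda_S\prod_{\ell\in S}X_\ell$. Here $S$ ranges over sets of at most $3K$ tracked lines, and the coefficients are deterministic, with

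$$\lambda_S\ge0,\qquad\sum_S\lambda_S=O(1),\qquad\sum_{S\ni\ell}\lambda_S=O(1/N)\ \text{ for every }\ell .$$

Call an event *very likely* if it fails with probability $\exp(-\Omega(N^{1/3}))$. The intersection of polynomially many very likely events is very likely.

**Lemma 5.1** *Consider either process on a feasible problem, and a test polynomial $f$. Very likely, $f(X(t))=f(x(t/N))+O(N^{-1/3})$ for all $t\le t_1$.*

Proof: By (P) and theorem 4.1, the following are test polynomials:

$$z_j(X),\qquad\frac1N\sum_j\chi_j,\qquad \hat h_{\ell,t}(X)=\frac1N\sum_{a=(i,j)\in\ell}\frac{\omega_a\,\chi_j}{z_j(x(t/N))}\prod_{\ell'\in\mathcal L\setminus\{\ell\},\ \ell'\ni a}X_{\ell'}\quad(\ell\in\mathcal L).$$

At $x(t/N)$ their values are $z_j$, $\alpha$ and $h_\ell$. Let $D_t$ be $1/N$ plus the largest absolute difference between their values at $X(t)$ and at $x(t/N)$. Let $\zeta$ be the first $t$ with $D_t>N^{-1/4}$.

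*One step.* Condition on the past at a time $t<\zeta$. Then $z_j(X)=\Omega(1)$ for all $j$. A cell $a\notin Q_t$ of column $j$ is inserted with probability

$$(1+O(D_t))\,\frac{\chi_j\,p_a(X)}{N^2z_j(x(t/N))}=O(N^{-2}).\tag{7}$$

For the redrawing process, this uses that removing a cell makes no other cell of its column available, by (P).

A held cell is removed with probability $\frac{|Q_t|-1}N\cdot\frac{\bar L}{M-1}$ in the warm process. In the redrawing process it is removed, and not put back, with probability $(1-O(1/N))/N$. Both values equal $(\nu+O(D_t))/N$.

Consequently, a vacant tracked line becomes occupied with probability $(h_\ell+O(D_t))/N$. An occupied one becomes vacant with probability $(\nu+O(D_t))/N$. Only $O(1)$ lines change in a step.

Two tracked lines that do not pass through a common held cell change together with probability $O(N^{-2})$. Indeed, if both are vacant, their common cell must be inserted. If both are occupied, two given cells must be removed. The mixed case occurs only in the redrawing process, and there it determines the inserted cell.

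*Interpolation.* Fix $s\le t_1$. For $t\le s$ and $\theta\in[0,1]$, solve $\dot u=\nu(1-u)-h_\ell u$ from the value $\theta$ at time $t/N$, and let $u_\ell(t,\theta)\in[0,1]$ be the value at time $s/N$. This function is affine in $\theta$. Put $U_\ell(t)=u_\ell(t,X_\ell(t))$, so that $U(0)=x(s/N)$ and $U(s)=X(s)$.

By theorem 4.1, $\nu$ and $h_\ell$ are uniformly bounded and Lipschitz, apart from the jump of $\nu$ at $\tau_0$. The one step containing this jump contributes $O(1/N)$ below. In every other step before $\zeta$, the transition probabilities above give

$$\mathbb E\,\Delta U_\ell=O(D_t/N).$$

Moreover $\Delta U_\ell=O(1/N)$ unless $\ell$ changes. Thus $\mathbb E|\Delta U_\ell\,\Delta U_{\ell'}|=O(N^{-2})$ for $\ell\ne\ell'$, unless the two lines pass through a common held cell, in which case it is $O(1/N)$.

Let $b_a$ be the sum of $\lambda_S$ over the sets $S$ containing two lines through $a$. Expanding the products shows that $f(U(t))$ has increments $O(1/N)$ and conditional drift

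$$O\Big(\frac1N\Big(D_t+\sum_{a\in Q_t}b_a\Big)\Big).$$

We have $b_a=O(1/N)$, and $\sum_ab_a=O(1)$ by (P). By (7) and Azuma's inequality, the sum of $b_a$ over all insertions before $\min(\zeta,t_1)$ is very likely at most $N^{-1/3}$.

Apply Azuma's inequality also to the martingale part of $f(U(t))$, stopped at $\zeta$. Very likely, either $s>\zeta$ or

$$\big|f(X(s))-f(x(s/N))\big|=O\Big(N^{-1/3}+\frac1N\sum_{t<s}D_t\Big).\tag{8}$$

Use (8) for all $s$ and all the polynomials defining $D_s$. Gronwall's inequality gives $D_s=O(N^{-1/3})$ for $s\le\min(\zeta,t_1)$. Hence $\zeta>t_1$, and (8) proves the lemma. *Q.E.D.*

**Theorem 5.2** *Run the SONN of section 2 on a feasible problem satisfying (P). With probability $1-O(1/N)$, after $t_1\le(1+1/\delta)N$ steps it holds a placement $Q$ with*

$$|Q|\ge(1-2\delta)N,\qquad c(Q)\le\mathrm{LP}+(2K\sigma+2\delta)N .$$

Proof: Consider first the warm process. The bound on $|Q|$ follows from lemma 5.1 and (2).

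By (7), the expected cost inserted in a step is within $o(1)$ of a test polynomial whose value at $x$ is $\alpha c(g)/N$. So $c(Q_t)$ has bounded increments, and very likely its drift is $\alpha c(g)/N-\nu c(Q_t)/N+o(1)$ throughout. The inequalities of Azuma and Gronwall give $c(Q_{t_1})/N=\mathcal C(\tau_1)+o(1)$, and lemma 4.2 applies.

It remains to exclude misfires. Suppose that the first misfire occurs at $(i,j)$. By lemma 3.1, unit $i$ was a neighbor in the preceding step, and $j$ is one of at most three columns in which its weight exceeds $1/4$. Given the past, there are thus $O(1)$ candidate cells. Column $j$ is drawn with probability $1/N$. Before $\zeta$, the neighbors are then drawn from $\Omega(N)$ units with comparable probabilities, so $i$ is among them with probability $O(1/N)$. Summing over the $t_1$ steps gives $O(1/N)$. *Q.E.D.*

### 5.1 An example in which cooperation is needed

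**Theorem 5.3** *There are arbitrarily large feasible problems with $K=3$, each having a solution, with the following property. If the SONN is run with $L=0$ throughout, then with probability $1-e^{-\Omega(N)}$ at least $N/100$ columns are vacant at all times.*

Proof: Let $N=2n$ with $n$ odd, and let all costs be zero. Take column blocks $J_1,J_2$ and row blocks $I_0,I_1,I_2$, each a copy of $\mathbb Z_n$. Allow the cells of $(I_0\cup I_1)\times J_1$ and of $I_2\times J_2$. Resource $s\in\mathbb Z_n$ consists of the cells of $I_1\times J_1$ and $I_2\times J_2$ with $i+j=s$. Weight $1/n$ on $I_0\times J_1$ and $I_2\times J_2$ is a fractional solution. The cells $i=j$ of these two blocks form a solution.

There are no neighbors, and so no misfires. A vacant column of $J_1$ always has a legal cell in $I_0$. Hence a cell of $I_1\times J_1$, once held, is held forever.

In each of the first $\lfloor n/4\rfloor$ steps, a vacant column of $J_1$ is drawn with probability at least $3/8$. At least $n/2$ of its at most $2n$ legal cells lie in $I_1$. So a resource is taken permanently with probability at least $3/32$. With probability $1-e^{-\Omega(N)}$, this happens at least $n/50$ times. Each of the $n$ columns of $J_2$ needs a resource of its own, so at least $n/50$ of them are always vacant. *Q.E.D.*

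## 6 Emergence of exact solutions

In this section the problem is strictly feasible. Call a cell *clear* if all its resources are vacant. Given a row $i_0$ and a column $j_0$, a held cell $(i,j)$ with $i\ne i_0$ and $j\ne j_0$ is an *absorber* for $(i_0,j_0)$ if the cells $(i,j_0)$ and $(i_0,j)$ are clear and share no line. By (P), a given resource is relevant to this condition for at most two held cells.

**Lemma 6.1** *There is $\rho\in(0,1)$, depending on $K$ and $\sigma$ but not on $\delta$, such that for either process, very likely every pair $(i_0,j_0)$ has at least $2\rho N$ absorbers at time $t_1$.*

Proof: Fix the pair, let $n_t$ be its number of absorbers, and consider $t\ge\tau_0N$.

Call $a=(i,j)$ *generic* if $i\ne i_0$, $j\ne j_0$, and $(i,j_0)$ and $(i_0,j)$ share no line. By (P), all but $O(N)$ cells are generic. For such $a$, let $R_a$ be the set of resources through $(i,j_0)$ or $(i_0,j)$. None of them contains $a$, again by (P).

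Inserting $a$ while all of $R_a$ is vacant creates an absorber. By (7), lemma 5.1 and theorem 4.1, the conditional probability of this is very likely

$$\frac\alpha N\sum_{a\text{ generic}}g_a\prod_{\ell\in R_a}x_\ell+o(1)\ \ge\ \frac\nu2\,\kappa^{2K}-o(1).$$

An absorber is lost only if it is removed or one of at most $2K$ resources becomes occupied. This has probability at most $(H'\nu+o(1))/N$, where $H'=1+2KH$.

So $n_t$ has bounded increments, and very likely its drift is at least $\nu(\kappa^{2K}/2-H'n_t/N)-o(1)$ throughout. Apply Azuma's inequality to the centered increments, weighted by the integrating factor of this linear recursion. Since $\int\nu\ge1$, very likely

$$\frac{n_{t_1}}N\ge\frac{\kappa^{2K}}{2H'}\big(1-e^{-H'}\big)-o(1).$$

We may take $\rho=\kappa^{2K}/(8H')$. *Q.E.D.*

The number of absorbers stays linear in $N$, with a fixed constant, however small $\delta$ is. We now show that the cold network finds and uses them by itself.

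**Theorem 6.2** *For every $K$ and $\varepsilon\in(0,1)$ there are $\sigma,\delta,C>0$ with the following property. On any strictly feasible problem satisfying (P), with probability $1-O(1/N)$, the SONN of section 2 reaches a solution within $CN\ln N$ steps and keeps it forever. This solution costs at most $\mathrm{LP}+\varepsilon N$. Any fixed set of at most $N^{(1-\varepsilon)N}$ solutions contains it with probability $O(1/N)$.*

*In particular, this holds for $N$-queens, with arbitrary costs in $[0,1]$ on the squares.*

Proof: Take $\sigma=\varepsilon/(8K)$, which fixes $\rho$. Call a cold step a *move* if it draws a vacant column, and put $m=\lceil8(K+1)\delta N/\rho\rceil$. Choose $\delta\le\varepsilon/8$ so small that

$$2Km\le\rho N,\qquad m\le\frac{\varepsilon N}2,\qquad 4K\delta+\frac{2K^2\delta}\rho\le\frac\rho2 .\tag{9}$$

Assume that there was no misfire and that the conclusions of theorem 5.2 and lemma 6.1 hold. A move destroys at most $2K$ absorbers of any pair. So every pair has at least $\rho N$ absorbers as long as at most $m$ moves have been made.

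Let $k$ be the number of vacant columns. It never increases, so $k\le2\delta N$. Let $P$ be a largest set of legal cells no two of which share a line, and put

$$p=|P|\le k,\qquad\Phi=(K+1)k-p .$$

Inserting or removing one cell changes $p$ by at most $K$. We claim that a move at any vacant column $j_0$ lowers $\Phi$ by at least $\rho/2$ in expectation.

If $j_0$ has a legal cell, then $k$ drops by one, and $\Phi$ drops by at least one.

Otherwise $P$ misses $j_0$. Then $p<k$, and $P$ also misses some vacant row $i_0$. The new cell is uniform among the clear cells of $j_0$, whose number lies between $\rho N$ and $N$. At most $Kp$ of them share a line with $P$. Only these can lower $p$, and by at most $K$.

On the other hand, consider the absorbers $(i,j)$ for $(i_0,j_0)$ such that neither $(i,j_0)$ nor $(i_0,j)$ shares a line with $P$. There are at least $\rho N-2Kp$ of them. If $(i,j_0)$ is chosen, column $j$ becomes vacant and $(i_0,j)$ can be added to $P$. By (9),

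$$\mathbb E\,\Delta p\ \ge\ \rho-\frac{2Kp}N-\frac{K^2p}{\rho N}\ \ge\ \frac\rho2 .\tag{10}$$

This proves the claim.

Initially $\Phi\le2(K+1)\delta N$. By Azuma's inequality, $\Phi$ reaches zero within $m$ moves with probability $1-e^{-\Omega(N)}$. The placement is then a solution and no longer changes. Its cost is at most $\mathrm{LP}+(2K\sigma+2\delta)N+m\le\mathrm{LP}+\varepsilon N$.

A step is a move with probability $k/N\ge\Phi/((K+1)N)$. Hence the expectation of $\Phi$, restricted to the event that at most $m$ moves have been made, contracts by the factor $1-\rho/(2(K+1)N)$ in each step. It falls below $1/N$ after $O(N\ln N)$ steps, which gives the time bound.

Finally, on the events above, at least $r=\lceil(1-\varepsilon/2)N\rceil$ cells of the output were inserted in the warm phase before $\zeta$. By (7), each such step inserts a cell of a given solution with conditional probability $O(1/N)$. The probability that this happens $r$ times is at most $2^{t_1}(O(1/N))^r=e^{O(N)}N^{-r}$. A union bound over $N^{(1-\varepsilon)N}$ solutions completes the proof. *Q.E.D.*

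Merely drawing every column once takes about $N\ln N$ steps. The time bound is therefore of the best possible order under random presentation.

### 6.1 The min-conflicts heuristic

We now speak of queens instead of held cells, and allow conflicts. A cell is *attacked* by each queen elsewhere that shares a line with it. To *treat* a column means to lift its queen, if there is one, and to put a queen on a least attacked cell of the column, with ties broken uniformly at random. Starting from the empty board:

1. Treat $\lfloor N\ln(1/\delta)\rfloor$ columns, drawn uniformly with replacement.
2. Treat the columns that are still empty, in any order.
3. While some queen is attacked, treat the column of a uniformly chosen attacked queen.

Stages 2 and 3 alone are the min-conflicts algorithm of Minton et al. (1992).

**Theorem 6.3** *For every $K$ and $\varepsilon>0$ there is $\delta>0$ with the following property. On any strictly feasible problem satisfying (P), and in particular on $N$-queens, this algorithm very likely stops at a solution after at most $\varepsilon N$ repairs in stage 3, and so after $O(N)$ treatments in all.*

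Proof: We take $\delta$ small in terms of $K$, $\rho$ and $\varepsilon$. By lemma 5.1, stage 1 very likely coincides with the redrawing process. Very likely it leaves at most $2\delta N$ empty columns and, by lemma 6.1, at least $2\rho N$ absorbers for every pair.

From now on we count only absorbers that are not attacked. A treatment destroys at most $3K$ of these. So every pair retains $\rho N$ of them during the next $\rho N/(3K)$ treatments.

In particular, a column being treated has at least $\rho N$ cells attacked exactly once. Thus the number $E$ of attacking pairs is at most $2\delta N$ after stage 2. It never increases in stage 3.

In stage 3, the *owner* of a cell is the queen in its column. Let $P$ be a largest set of cells such that:

- the cells are clear, lie in vacant rows, and pairwise share no line;
- their owners lie in distinct rows, each of which contains at least two queens.

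Then $p=|P|\le E$. After a queen is moved, $P$ remains valid if we delete the cells sharing a line with its new position, and the cell whose owner lay in its old row. Applying this to the reverse move as well, we see that a repair changes $p$ by at most $K+1$.

Put $\Phi=(2K+4)E-p$. A repair that lowers $E$ lowers $\Phi$ by at least $K+3$. Any other repair raises $\Phi$ by at most $K+1$.

Treating the owner of a cell of $P$ lowers $E$. Call a queen a *partner* if it is the only other queen in the row of such an owner. There are at most $p$ partners. The average change of $\Phi$ over these owners and partners is therefore at most $-1$.

Consider any other attacked queen, in column $j_0$. After it is lifted, $N-1$ queens remain and at least $p$ rows contain two or more. So there are at least $p+1$ vacant rows, and $P$ misses one of them, say $i_0$.

If the queen had several attackers, or if its column has an unattacked cell, then $E$ drops. Otherwise the new cell is uniform among the cells attacked once, whose number lies between $\rho N$ and $N$. At most $Kp$ of these choices lower $p$, each by at most $K$.

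At least $\rho N-2Kp$ absorbers $(i,j)$ for $(i_0,j_0)$ are such that neither $(i,j_0)$ nor $(i_0,j)$ shares a line with $P$. Choosing $(i,j_0)$ puts a second queen in row $i$, and then $(i_0,j)$ can be added to $P$. So (10) holds again.

Each repair thus lowers $\Phi$ by at least $\rho/2$ in expectation. By Azuma's inequality, $E$ very likely reaches zero within $\lceil8(2K+4)\delta N/\rho\rceil$ repairs. For small $\delta$, this number plus $2\delta N$ is below both $\varepsilon N$ and $\rho N/(3K)$. *Q.E.D.*

## 7 Discussion

In our network, cooperation supplies a controlled amount of forgetting. A line in high demand is rarely vacant, so repeated erasing and rewriting steers assignments away from it. The quantities $-\ln x_\ell$ act as dual prices, although the network never computes them. Theorem 5.3 shows that competition alone can leave early mistakes in place forever.

This mechanism ties the warm phase to the first bifurcation. By (Tiňo, 2007b), $T_E(N,1)$ is the maximum of $(\gamma_1-\gamma_2)/\ln(\gamma_1/\gamma_2)$ over $\gamma_1\in(1/N,1)$, where $\gamma_2=(1-\gamma_1)/(N-1)$. The maximum is attained near $\gamma_1=1-1/\ln N$, and $1/T_E(N,1)=\ln N+\ln\ln N+1+o(1)$. Our warm temperature lies just below $T_E(N,1)$.

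A learning rate that erases without writing is not available at $\beta=b\ln N$ for fixed $b>1$. To see this, fix $\eta^*\in(1/b,1)$. A rate above $\eta^*$ drives a unit from the maximum entropy point to within $o(1)$ of a vertex. A rate below $\eta^*$ leaves a unit that is within $o(1)$ of another vertex there. For $b<1$, softmax sends all weights to $o(1)$.

The cold phase uses a different part of Tiňo's bifurcation structure. An overwritten unit is sent close to the midpoint of an edge of the simplex, where a saddle equilibrium lies, and leaves it on the side of the new item.

The results have several limits. They are asymptotic, and the constants say nothing about the small boards used in experiments. Costs are compared with fractional solutions whose entries are at most $K/N$, and the integer optimum may be lower. We have treated the annealed regime, not intermittent search at a fixed temperature. We also do not know whether stage 1 can be omitted from theorem 6.3, since a single greedy pass erases nothing and our bound on $\Psi$ does not apply to it.

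## 8 Conclusion

We analyzed a SONN with competition, cooperation and softmax renormalization acting together, under an explicit schedule. On large feasible problems satisfying (P), a shrinking neighborhood near the first bifurcation temperature produces, with high probability, a nearly complete assignment of low cost in a linear number of steps. Without the neighborhood this can fail. On strictly feasible problems, including $N$-queens, cooling then completes the assignment to an exact solution in $O(N\log N)$ steps. The same gradient flow shows that min-conflicts, initialized by drawing columns with replacement, solves these problems in a linear number of moves.

## References

H.-M. Adorf and M.D. Johnston. A discrete stochastic neural network algorithm for constraint satisfaction problems. In *Proceedings of the International Joint Conference on Neural Networks*, 1990.

S. Glock, D. Munhá Correia, and B. Sudakov. The n-queens completion problem. *Research in the Mathematical Sciences*, 9, 2022. arXiv:2111.11402.

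J. Hofbauer and W.H. Sandholm. Evolution in games with randomly disturbed payoffs. *Journal of Economic Theory*, 132:47–69, 2007.

J. Kahn. A linear programming perspective on the Frankl–Rödl–Pippenger theorem. *Random Structures & Algorithms*, 8:149–157, 1996.

F.P. Kelly. Blocking probabilities in large circuit-switched networks. *Advances in Applied Probability*, 18:473–505, 1986.

T. Kwok and K.A. Smith. A noisy self-organizing neural network with bifurcation dynamics for combinatorial optimization. *IEEE Transactions on Neural Networks*, 15(1), 2004.

T. Kwok and K.A. Smith. Optimization via intermittency with a self-organizing neural network. *Neural Computation*, 17:2454–2481, 2005.

Z. Luria and M. Simkin. A lower bound for the n-queens problem. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, 2022. arXiv:2105.11431.

J. Mańdziuk. Neural networks for the N-queens problem: a review. *Control and Cybernetics*, 31(2), 2002.

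S. Minton, M.D. Johnston, A.B. Philips, and P. Laird. Minimizing conflicts: a heuristic repair method for constraint satisfaction and scheduling problems. *Artificial Intelligence*, 58:161–205, 1992.

M. Simkin. The number of n-queens configurations. *Advances in Mathematics*, 427, 2023. arXiv:2107.13460.

K.A. Smith. Solving the generalized quadratic assignment problem using a self-organizing process. In *Proceedings of the IEEE International Conference on Neural Networks*, volume 4, pages 1876–1879, 1995.

J. Spencer. Asymptotic packing via a branching process. *Random Structures & Algorithms*, 7:167–172, 1995.

P. Tiňo. Equilibria of iterative softmax and critical temperatures for intermittent search in self-organizing neural networks. *Neural Computation*, 19(4):1056–1081, 2007a.

P. Tiňo. Bifurcation structure of equilibria of adaptation dynamics in self-organizing neural networks. Technical report, School of Computer Science, University of Birmingham, 2007b.

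N.C. Wormald. Differential equations for random processes and random graphs. *Annals of Applied Probability*, 5:1217–1235, 1995.
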